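\documentclass[3p]{elsarticle}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\A{\mathcal{A}}
\newcommand\Cc{\mathcal{C}}
\newcommand\Dc{\mathcal{D}}
\newcommand\Tc{\mathcal{T}}
\newcommand\KL{\mathcal{KL}}
\newcommand\Kinf{\mathcal{K}_\infty}
\newcommand\eps{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Non-uniform criteria for practical global asymptotic stability\\ of locally coupled systems in the supremum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

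\begin{abstract}
For general infinite-dimensional systems, practical uniform global asymptotic stability (pUGAS) is known to be equivalent to two uniform properties: robust forward completeness and uniform weak attractivity of a bounded set. We remove both uniformity requirements for a class of spatially extended systems in the supremum norm, defined by locality and nodewise compactness conditions. The main example is a countable, locally coupled network of ordinary differential equations whose right-hand sides are bounded and Lipschitz on balls, uniformly over the nodes. It may be driven by independent disturbances at the nodes, and by a common disturbance which has compact range and enters equicontinuously. We prove that such a network is forward complete and pUGAS if and only if some ball is met by every maximal solution. No symmetry, differentiability, convexity or asymptotic compactness is assumed. The same criterion holds for heterogeneous reaction-diffusion systems on the whole space with uniformly locally Lipschitz reaction terms and affine disturbances from a compact convex set. On a strongly connected graph with finite in-degrees, the criterion is valid for all networks with the above regularity exactly when all out-degrees are finite.
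\end{abstract}

\end{frontmatter}

\section{Introduction}

Under persistent disturbances a controlled system usually cannot be steered to an equilibrium, and a realistic goal is to confine its state to a ball. In a large network one also wants the size of this ball and the length of the transient to be the same for all subsystems. This leads to infinite networks equipped with the supremum norm \cite{MKG21}. The appropriate stability notion is practical uniform global asymptotic stability (pUGAS). It is a quantitative property, and we ask when it follows from qualitative information about individual trajectories.

A very weak piece of such information is \textit{global weak attractivity} \cite{Bha66}: each trajectory comes arbitrarily close to a given set, but is free to leave again. For forward complete Lipschitz ordinary differential equations (ODEs) with disturbances from a compact set, a bounded set with this property already yields pUGAS. Mironchenko \cite{Mir17} deduced this from two results on automatic uniformity, \cite[Proposition 5.1]{LSW96} and \cite[Corollary III.3]{SoW96}. For general systems, his main theorem \cite[Theorem 3.1]{Mir17} needs two stronger hypotheses. The finite-time reachability sets of balls must be bounded (robust forward completeness, RFC), and the time needed to approach the set must be uniform over balls and over disturbances. The subsequent criteria for systems with inputs \cite{MiW18,Mir19} retain both kinds of uniformity. Boundedness of reachability sets has since been characterized by Lyapunov functions \cite{BaM26}.

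Neither hypothesis can be omitted in general. The nonlinear results known to us in which uniformity comes for free rely on compactness or on a reduction to ODEs. This is the case for the theory of point dissipative systems \cite{Hal88}, and for the theorem that global asymptotic stability of an RFC time-delay system is uniform \cite{KPCW22}. Even for delay systems, RFC cannot be dropped on the space of continuous histories \cite{MaH24,CWMB24}, although it can for finitely many discrete delays and essentially bounded histories \cite{BCMW24}. Infinite networks lack this compactness. Already the uncoupled network $\dot x_i=x_i-x_i^3$, $i\in\N$, has a bounded uncountable set of equilibria at mutual distance at least one.

In this paper \textit{we show that for spatially extended systems in the supremum norm (Definition~\ref{def:extended}), RFC is automatic and pUGAS is equivalent to the existence of a bounded globally weakly attractive set}. Thus both uniformity hypotheses of \cite[Theorem 3.1]{Mir17} disappear for this class. We also obtain a non-uniform criterion for uniform global asymptotic stability (UGAS).

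\textit{The class contains all forward complete, locally coupled networks of ODEs that satisfy the regularity conditions (N1)--(N3) of Section~\ref{sec:networks}.} The nodes may all be different, their dimensions and degrees may be unbounded, and the disturbances may enter nonlinearly. A network with one node is an ODE, so the finite-dimensional criterion is a special case. The class also contains forward complete reaction-diffusion systems on the whole space with affine disturbances, under the assumptions of Section~\ref{sec:RD}. The restriction to local coupling is essential: \textit{on a strongly connected graph with finite in-degrees, one node of infinite out-degree is enough to produce a counterexample}.

The proof separates the behavior of finitely many nodes from the behavior at spatial infinity, in the spirit of concentration-compactness \cite{Lio84}. The key observation is that the worst case at infinity is almost realized by one trajectory, simultaneously at all rational times. Several ideas behind this have precedents. For linear operators on $L^\infty$, results in which strong convergence forces uniform convergence go back to Lotz \cite{Lot85}; see \cite{GlM21} for related criteria for positive linear systems. Placing countably many finite patterns in one configuration is a standard device in the study of nilpotent cellular automata, cf.\ \cite{CPY89}. It rests there on translation invariance, which we do not have. Finally, the backward shadowing argument in Section~\ref{sec:networks} is adapted from \cite{SoW96,ISW03}.

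\subsection{Notation}

We write $\R_+:=[0,\infty)$ and $a^+:=\max\{a,0\}$, and $\lambda$ denotes Lebesgue measure. In a normed space $X$, $B_r$ is the \textit{closed} ball of radius $r$ around $0$. For a nonempty set $\A\subset X$ we put $\|x\|_\A:=\inf_{a\in\A}\|x-a\|$ and $\|\A\|:=\sup_{a\in\A}\|a\|$.

The class $\Kinf$ consists of the increasing homeomorphisms of $\R_+$. A continuous function $\beta:\R_+^2\to\R_+$ is of class $\KL$ if it vanishes for $r=0$, is strictly increasing in its first argument $r$, and strictly decreases to $0$ in its second argument when $r>0$.

\section{Preliminaries}

\begin{definition}
\label{def:system}
A \textit{system} $\Sigma=(X,\Dc,\phi)$ consists of a normed space $X$, a nonempty set $\Dc$ of functions on $\R_+$ which is closed under the shifts $d\mapsto d(t+\cdot)$, and a map $\phi:\R_+\times X\times\Dc\to X$. We require that $\phi(\cdot,\xi,d)$ is continuous on $(0,\infty)$ and that
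\[
\phi(0,\xi,d)=\xi,\qquad \phi(t+s,\xi,d)=\phi\big(s,\phi(t,\xi,d),d(t+\cdot)\big).
\]
A \textit{trajectory} is a function $x=\phi(\cdot,\xi,d)$, considered together with its disturbance $d$.
\end{definition}

As in \cite{Mir17}, forward completeness is part of the definition. Every system in the sense of \cite{Mir17} is a system in our sense. We do not ask for continuity at $t=0$, in order to admit the heat equation on $L^\infty$.

\begin{definition}
A system is
\begin{enumerate}[label=(\roman*)]
\item \textit{RFC}, if for all $r,t>0$ the trajectories starting in $B_r$ are uniformly bounded on $[0,t]$;
\item \textit{pUGAS}, if there are $\beta\in\KL$ and $b>0$ such that $\|x(t)\|\le\beta(\|x(0)\|,t)+b$ for all trajectories $x$ and all $t\ge0$.
\end{enumerate}
A nonempty set $\A\subset X$ is
\begin{enumerate}[label=(\roman*),resume]
\item \textit{globally weakly attractive}, if $\inf_{t\ge0}\|x(t)\|_\A=0$ for each trajectory $x$;
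\item \textit{uniformly globally weakly attractive}, if for all $r,\eps>0$ there is $\tau$ such that each trajectory with $\|x(0)\|_\A\le r$ satisfies $\|x(t)\|_\A\le\eps$ for some $t\le\tau$;
\item \textit{uniformly stable}, if for each $\eps>0$ there is $\delta>0$ such that $\|x(0)\|_\A\le\delta$ implies $\|x(t)\|_\A\le\eps$ for all $t\ge0$;
\item \textit{UGAS}, if there is $\beta\in\KL$ with $\|x(t)\|_\A\le\beta(\|x(0)\|_\A,t)$ for all trajectories $x$ and all $t\ge0$.
\end{enumerate}
\end{definition}

Shifts of trajectories are trajectories. Hence $\A$ is globally weakly attractive if and only if
\begin{equation}
\label{eq:liminf}
\liminf_{t\to\infty}\|x(t)\|_\A=0\quad\text{for each trajectory }x.
\end{equation}

We use the following standard fact.

\begin{lemma}
\label{lem:KL}
Let $g:\R_+^2\to\R_+$ be nondecreasing in the first and nonincreasing in the second argument. If $g(r,t)\to0$ as $t\to\infty$ for each $r$, and $g(r,0)\to0$ as $r\to0$, then $g\le\beta$ for some $\beta\in\KL$.
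\end{lemma}

\begin{proof}
Take $\beta(0,t):=0$ and $\beta(r,t):=re^{-t}+\frac1r\int_r^{2r}\int_{t-1}^{t}g(\rho,s^+)\,ds\,d\rho$ for $r>0$.
\end{proof}

We now introduce the spatial structure. Let $I$ be a finite or countable set of \textit{nodes}, let $(X_i,|\cdot|)$, $i\in I$, be normed spaces, and let
\begin{equation}
\label{eq:product}
X=\Big\{x\in\prod_{i\in I}X_i:\ \|x\|:=\sup_{i\in I}|x_i|<\infty\Big\},\qquad \Dc=\Cc\times\prod_{i\in I}\Dc_i .
\end{equation}
Thus a disturbance $d=(c,(d_i))$ has a \textit{common part} $c$ and \textit{local parts} $d_i$, which can be chosen independently. A trajectory whose disturbance has common part $c$ is a \textit{$c$-trajectory}. Its \textit{data at the node $j$} are $(x_j(0),d_j)$. If $\Cc$ is a singleton, we say that there is no common disturbance.

A family $N=(N(i))_{i\in I}$ of subsets of $I$ is \textit{locally finite} if each $N(i)$ is finite and each node belongs to $N(i)$ for only finitely many $i$. A \textit{box} is a nonempty bounded set of the form $\A=\prod_i\A_i\subset X$. Points and closed balls are boxes. For a box,
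\[
\|x\|_\A=\sup_{i\in I}\,[x]_i,\qquad\text{where } [x]_i:=\inf_{a\in\A_i}|x_i-a|.
\]

\begin{definition}
\label{def:extended}
A system of the form \eqref{eq:product} is \textit{spatially extended} if it has the following properties.
\begin{enumerate}[label=(E\arabic*)]
\item \textit{Short-time bounds.} For each $r>0$ there is $h>0$ such that the trajectories starting in $B_r$ are uniformly bounded on $[0,h]$.

\item \textit{Locality.} For all $R,t,\eps>0$ there is a locally finite family $N$ such that the following holds for all $c\in\Cc$ and $i\in I$. If two $c$-trajectories $x,y$ stay in $B_R$ on $[0,t]$ and have the same data on $N(i)$, then $|x_i(t)-y_i(t)|\le\eps$.

\item \textit{Nodewise compactness.} Let $T\in(0,\infty]$ and $\eps>0$, and let $(x^n)$ be trajectories which are uniformly bounded on $[0,t]$ for each $t<T$. Then there are a subsequence $(x^{n_l})$ and a trajectory $y$ with
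\[
\limsup_{l\to\infty}|x^{n_l}_i(t)-y_i(t)|\le\eps,\qquad i\in I,\ t\in(0,T).
\]

\item \textit{Precompactness of the common part.} Each sequence in $\Cc$ has a fundamental subsequence. Here $(c^n)$ is called \textit{fundamental} if for all $R,t,\eps>0$ there is $n_0$ with the following property. If $n,n'\ge n_0$ and a $c^n$-trajectory $x$ stays in $B_R$ on $[0,t]$, then some $c^{n'}$-trajectory $y$ satisfies $y(0)=x(0)$ and $\|y(t)-x(t)\|\le\eps$.
\end{enumerate}
\end{definition}

None of these conditions involves stability, and (E3) gives no convergence in the norm of $X$. Condition (E4) is trivially true without a common disturbance. In Section~\ref{sec:classes} we derive all four conditions from the regularity of the right-hand side. Note that by (E1) and continuity, each single trajectory is bounded on bounded time intervals.

\section{Characterization of pUGAS}

Our main result is the following.

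\begin{theorem}
\label{thm:main}
Let $\Sigma$ be a spatially extended system. Then $\Sigma$ is RFC, and the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\Sigma$ is pUGAS.
\item There is a bounded uniformly globally weakly attractive set.
\item There is a bounded globally weakly attractive set.
\end{enumerate}
\end{theorem}

In this section $\Sigma$ is spatially extended and $\A$ is a box. We first define a quantity which measures the worst case at spatial infinity.

\begin{definition}
Let $\Tc(r,c)$ be the set of $c$-trajectories with $\|x(0)\|_\A\le r$. Put
\begin{align*}
\mu(r,t)&:=\sup\big\{\|x(s)\|_\A:\ s\in[0,t],\ c\in\Cc,\ x\in\Tc(r,c)\big\},\\
\omega(r,t,c)&:=\inf_{F\subset I\text{ finite}}\ \sup\big\{[x(t)]_i:\ i\notin F,\ x\in\Tc(r,c)\big\},
\end{align*}
where $\sup\emptyset:=0$.
\end{definition}

Clearly $\omega(r,t,c)\le\mu(r,t)$. Since $\A$ is bounded, $\Sigma$ is RFC if and only if $\mu$ is finite everywhere.

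The next lemma bounds a whole sequence of trajectories in terms of two single trajectories. One of them accounts for spatial infinity, and the other for the individual nodes.

\begin{lemma}
\label{lem:two}
Let $r,\eps>0$ and $T\in(0,\infty]$, and suppose that $\mu(r,t)<\infty$ for all $t<T$. Let $(c^n)$ be fundamental and put $w(t):=\limsup_{n\to\infty}\omega(r,t,c^n)$.
\begin{enumerate}[label=(\alph*)]
\item There is a trajectory $y$ with $w(t)\le\|y(t)\|_\A+\eps$ for all rational $t\in(0,T)$.
\item For any choice of $x^n\in\Tc(r,c^n)$ there is a trajectory $z$ with
\[
\liminf_{n\to\infty}\|x^n(t)\|_\A\le\max\{\|z(t)\|_\A,\,w(t)\}+\eps,\qquad t\in(0,T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R(t):=\mu(r,t)+\|\A\|+1$. For every $c$, all trajectories in $\Tc(r,c)$ stay in $B_{R(t)}$ on $[0,t]$.

(a) If $I$ is finite, then $w=0$ and any trajectory will do. So let $I$ be infinite. Put $\delta:=\eps/4$ and enumerate the rational numbers in $(0,T)$ as $t_1,t_2,\dots$ For each $k$, let $N_k$ be given by (E2) for the triple $(R(t_k),t_k,\delta)$. Choose $n_k$ so that it can serve as $n_0$ in (E4) for the same triple, and so that $\omega(r,t_k,c^{n_k})>w(t_k)-\delta$.

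By the definition of $\omega$, there are infinitely many nodes $i$ for which some $x\in\Tc(r,c^{n_k})$ satisfies $[x(t_k)]_i>w(t_k)-\delta$. A given finite set meets $N_k(i)$ for only finitely many $i$. Hence we can choose such nodes $i_1,i_2,\dots$ successively so that the finite sets $N_k(i_k)$ are pairwise disjoint. By the choice of $n_k$, for each $n\ge n_k$ there is $x^{k,n}\in\Tc(r,c^n)$ with
\[
[x^{k,n}(t_k)]_{i_k}>w(t_k)-2\delta.
\]

Define a $c^n$-trajectory $y^n$ by prescribing its data. For each $k$ with $n_k\le n$, take the data of $x^{k,n}$ on $N_k(i_k)$. At each remaining node $j$, take an initial state in $\A_j$ and any local disturbance. These data are admissible by \eqref{eq:product}, and $y^n\in\Tc(r,c^n)$ because $\A$ is a box. Now (E2) gives
\[
[y^n(t_k)]_{i_k}>w(t_k)-3\delta\qquad\text{for all }n\ge n_k.
\]
Apply (E3) to $(y^n)$ with accuracy $\delta$. Since $i_k$ does not depend on $n$, the resulting trajectory $y$ satisfies $[y(t_k)]_{i_k}\ge w(t_k)-4\delta$ for all $k$.

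(b) Let a subsequence $(x^{n_l})$ and a trajectory $z$ be given by (E3) with accuracy $\eps$. Fix $t\in(0,T)$. Choose $n_0$ as in (E4) for $(R(t),t,\eps/2)$, and so large that $\omega(r,t,c^{n_0})<w(t)+\eps/2$. Then there is a finite set $F$ such that $[x(t)]_i\le w(t)+\eps/2$ for all $i\notin F$ and all $x\in\Tc(r,c^{n_0})$. By the choice of $n_0$,
\[
[x^n(t)]_i\le w(t)+\eps,\qquad i\notin F,\ n\ge n_0.
\]
For the finitely many $i\in F$ we have $\limsup_l\,[x^{n_l}(t)]_i\le\|z(t)\|_\A+\eps$. The claim follows.
\end{proof}

This already removes the first uniformity hypothesis.

\begin{proposition}
\label{prop:RFC}
Every spatially extended system is RFC.
\end{proposition}

\begin{proof}
Take $\A=\{0\}$ and suppose that $\mu(r,\cdot)$ is not finite everywhere for some $r>0$. By (E1),
\[
T:=\sup\{t:\mu(r,t)<\infty\}\in(0,\infty).
\]
There are trajectories $x^n$ starting in $B_r$ and times $s_n\le T+1/n$ with $\|x^n(s_n)\|\to\infty$. Necessarily $s_n\to T$. By (E4) we may assume that the common parts of the $x^n$ form a fundamental sequence.

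Let $y$ and $z$ be given by Lemma~\ref{lem:two} with $\eps=1$. Both are bounded on $[0,T]$, say by $\rho-3$. Hence
\[
\liminf_{n\to\infty}\|x^n(t)\|\le\rho-1\qquad\text{for all rational }t\in(0,T).
\]
Let $h$ be given by (E1) for the radius $\rho$, and fix a rational $t\in(0,T)$ with $t+h>T$. For infinitely many $n$ we have both $x^n(t)\in B_\rho$ and $s_n\in[t,t+h]$. For these $n$, $\|x^n(s_n)\|\le\mu(\rho,h)<\infty$, a contradiction.
\end{proof}

Next we show that the behavior at infinity can be iterated in time.

\begin{lemma}
\label{lem:iterate}
If $\omega(r,t,c)<\rho$, then $\omega(r,t+s,c)\le\omega\big(\rho,s,c(t+\cdot)\big)$ for all $s>0$.
\end{lemma}

\begin{proof}
There is a finite set $F$ with $[x(t)]_i\le\rho$ for all $i\notin F$ and $x\in\Tc(r,c)$. Given such an $x$, replace the coordinates $x_j(t)$, $j\in F$, by points of $\A_j$. Let $y$ be the trajectory which starts at the resulting state and has the same disturbance as $x(t+\cdot)$. Then $y\in\Tc(\rho,c(t+\cdot))$.

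By Proposition~\ref{prop:RFC}, $x(t+\cdot)$ and $y$ stay on $[0,s]$ in a ball $B_R$ which does not depend on $x$. Let $\delta>0$, and let $N$ be given by (E2) for $(R,s,\delta)$. Then $|x_i(t+s)-y_i(s)|\le\delta$ whenever $N(i)\cap F=\emptyset$. This excludes only a finite set of nodes, which is again independent of $x$. Hence $\omega(r,t+s,c)\le\omega(\rho,s,c(t+\cdot))+\delta$, and $\delta$ was arbitrary.
\end{proof}

The following proposition removes the second uniformity hypothesis.

\begin{proposition}
\label{prop:key}
Let the box $\A$ be globally weakly attractive and let $\eps>0$. Then there is $h>0$ with the following property. For each $r>0$ there is $\tau$ such that every trajectory with $\|x(0)\|_\A\le r$ satisfies
\[
\|x(t)\|_\A\le\mu(\eps,h)+2\eps\qquad\text{for some }t\in[1,\tau].
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:RFC}, Lemma~\ref{lem:two} is available with $T=\infty$.

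\textit{Step 1. For each $r>0$ there is $\theta(r)\ge1$ such that for each $c\in\Cc$ we have $\omega(r,t,c)<\eps$ for some $t\in[1,\theta(r)]$.}

Otherwise there are $c^n\in\Cc$ with $\omega(r,t,c^n)\ge\eps$ for all $t\in[1,n]$. After passing to a fundamental subsequence, $w(t)\ge\eps$ for all $t\ge1$. Lemma~\ref{lem:two}(a), applied with accuracy $\eps/2$, yields a trajectory with $\|y(t)\|_\A\ge\eps/2$ for all rational $t\ge1$. By continuity this holds for all $t\ge1$, which contradicts \eqref{eq:liminf}.

\textit{Step 2. Put $h:=\theta(\eps)$ and $K:=\mu(\eps,h)$. Then $\omega(r,t,c)\le K$ for all $r>0$, $c\in\Cc$ and $t>\theta(r)$.}

By Step 1 there is $t_0\le\theta(r)$ with $\omega(r,t_0,c)<\eps$. Suppose that $\omega(r,t_k,c)<\eps$. Then Lemma~\ref{lem:iterate} gives
\[
\omega(r,t_k+s,c)\le\omega\big(\eps,s,c(t_k+\cdot)\big),\qquad s>0.
\]
The right-hand side is at most $K$ for $s\le h$. By Step 1, it is less than $\eps$ for some $s\in[1,h]$, and we put $t_{k+1}:=t_k+s$. Since $t_k\to\infty$, the intervals $(t_k,t_{k+1}]$ cover $(t_0,\infty)$, and the claim follows.

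\textit{Step 3. Let $r>0$ and $K',t^*\ge0$ be such that $\omega(r,t,c)\le K'$ for all $c\in\Cc$ and $t>t^*$. Then there is $\tau$ such that every trajectory with $\|x(0)\|_\A\le r$ satisfies $\|x(t)\|_\A\le K'+2\eps$ for some $t\in[1,\tau]$.}

Otherwise there are $x^n\in\Tc(r,c^n)$ with $\|x^n(t)\|_\A>K'+2\eps$ on $[1,n]$. Pass to a subsequence for which $(c^n)$ is fundamental. Lemma~\ref{lem:two}(b) yields a trajectory $z$ with
\[
K'+2\eps\le\max\{\|z(t)\|_\A,K'\}+\eps,\qquad t>\max\{1,t^*\}.
\]
Thus $\|z(t)\|_\A\ge\eps$ for all large $t$, which contradicts \eqref{eq:liminf}.

The proposition follows from Steps 2 and 3 with $K'=K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
RFC holds by Proposition~\ref{prop:RFC}.

(i) $\Rightarrow$ (ii). The ball $B_b$ from the definition of pUGAS is uniformly globally weakly attractive.

(ii) $\Rightarrow$ (iii). This is immediate.

(iii) $\Rightarrow$ (i). A closed ball containing the given set is a globally weakly attractive box. By Proposition~\ref{prop:key} with $\eps=1$, there are $\rho>0$ and numbers $\tau(r)$ such that each trajectory starting in $B_r$ visits $B_\rho$ at some time in $[1,\tau(r)]$.

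We finish with the return argument of \cite{Mir17}. By RFC, the trajectories starting in $B_\rho$ are bounded on $[0,\tau(\rho)]$ by some $b>0$. Each visit to $B_\rho$ is followed by another one after a time in $[1,\tau(\rho)]$. Hence a trajectory never leaves $B_b$ after it has visited $B_\rho$. The function
\[
g(r,t):=\sup\big\{(\|x(s)\|-b)^+:\ s\ge t,\ x\text{ a trajectory with }\|x(0)\|\le r\big\}
\]
therefore vanishes for $r\le\rho$ and for $t\ge\tau(r)$, and it is finite by RFC. Lemma~\ref{lem:KL} shows that $\Sigma$ is pUGAS.
\end{proof}

\section{Characterization of UGAS}

For general systems, UGAS of a bounded set is equivalent to the combination of RFC, uniform stability and uniform global weak attractivity \cite[Theorem 4.2]{Mir17}. The preceding arguments simplify this criterion as well.

\begin{theorem}
\label{thm:UGAS}
Let $\Sigma$ be spatially extended. A box $\A$ is UGAS if and only if it is uniformly stable and globally weakly attractive.
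\end{theorem}

\begin{proof}
Necessity is clear. For sufficiency, put
\[
g(r,t):=\sup\{\|x(s)\|_\A:\ s\ge t,\ c\in\Cc,\ x\in\Tc(r,c)\}.
\]
Uniform stability means that $g(r,0)\to0$ as $r\to0$. Given $\eta>0$, choose $\delta>0$ with $g(\delta,0)\le\eta$, and then $\eps>0$ with $g(\eps,0)+2\eps\le\delta$. Since $\mu(\eps,h)\le g(\eps,0)$, Proposition~\ref{prop:key} provides for each $r$ a time $\tau$ with $g(r,\tau)\le\eta$. Thus $g(r,t)\to0$ as $t\to\infty$, and $g$ is finite by RFC. Lemma~\ref{lem:KL} completes the proof.
\end{proof}

In the proof of Theorem~\ref{thm:main} we enlarged the attracting set. For boxes this is unnecessary if there is no common disturbance.

\begin{proposition}
Let $\Sigma$ be spatially extended, without a common disturbance. Then every globally weakly attractive box is uniformly globally weakly attractive.
\end{proposition}

\begin{proof}
Let $\Cc=\{c\}$ and $r,\eps>0$. By Theorem~\ref{thm:main}, $r':=1+\sup_t\mu(r,t)$ is finite. Step 1 in the proof of Proposition~\ref{prop:key} gives $t^*$ with $\omega(r',t^*,c)<\eps$. All shifts of trajectories from $\Tc(r,c)$ belong to $\Tc(r',c)$. Hence $\omega(r,t,c)<\eps$ for all $t\ge t^*$, and Step 3 applies with $K'=\eps$.
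\end{proof}

\section{Networks and reaction-diffusion systems}
\label{sec:classes}

We now verify (E1)--(E4) for two classes of equations. For both, even forward completeness need not be assumed in the final criterion.

\subsection{Infinite networks of ordinary differential equations}
\label{sec:networks}

Let each $X_i$ be finite-dimensional, and let $X$ be as in \eqref{eq:product}. Consider
\begin{equation}
\label{eq:network}
\dot x_i=f_i(x,c,d_i),\qquad i\in I.
\end{equation}
Here $c$ ranges over all Borel functions from $\R_+$ to a nonempty compact set $C\subset\R^m$, and $d_i$ ranges over all Borel functions from $\R_+$ to a nonempty set $D_i\subset\R^{m_i}$. The maps $f_i:X\times C\times D_i\to X_i$ are continuous. We assume the following for each $R>0$. All inequalities are required for $i\in I$, $x,y\in B_R$, $a,a'\in C$ and $v\in D_i$.
\begin{enumerate}[label=(N\arabic*)]
\item There is $L_R$ with $|f_i(x,a,v)|\le L_R$ and $|f_i(x,a,v)-f_i(y,a,v)|\le L_R\|x-y\|$.
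\item For each $\delta>0$ there is a locally finite family $N$ such that $|f_i(x,a,v)-f_i(y,a,v)|\le\delta$ whenever $x$ and $y$ agree on $N(i)$.
\item For each $\delta>0$ there is $\delta'>0$ such that $|f_i(x,a,v)-f_i(x,a',v)|\le\delta$ whenever $|a-a'|\le\delta'$.
\end{enumerate}
Condition (N2) holds if all in- and out-degrees of the interconnection graph are finite. It also admits long-range coupling, for example by a summable convolution kernel on a lattice. Condition (N3) is automatic for finite $C$, so arbitrary switching of the whole network among finitely many modes is covered.

Changing the coordinates in $N(i)$ first and the remaining ones afterwards, we obtain from (N1) and (N2)
\begin{equation}
\label{eq:local}
|f_i(x,a,v)-f_i(y,a,v)|\le L_R\max_{j\in N(i)}|x_j-y_j|+\delta,\qquad x,y\in B_R.
\end{equation}
We may and do assume that $i\in N(i)$.

A solution is a continuous $X$-valued function which satisfies the integral form of \eqref{eq:network} in each coordinate. By (N1) and Picard iteration, solutions exist and are unique, forward and backward in time. The existence time, and a bound for the solution during this time, can be chosen uniformly for initial states in a ball and for all disturbances. By a maximal solution we mean one which starts at time $0$ and cannot be continued to the right.

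\begin{theorem}
\label{thm:network}
Assume (N1)--(N3).
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:network} is forward complete, then it is a spatially extended system. In particular, it is RFC, and Theorem~\ref{thm:UGAS} applies to it.
\item The network \eqref{eq:network} is forward complete and pUGAS if and only if there is a ball which is met by every maximal solution.
\end{enumerate}
\end{theorem}

The main difficulty is (E3), since a nodewise limit of solutions need not be a solution. We prepare the proof with two lemmas. Let $J\subset\R_+$ be a compact interval. We say that a continuous function $z:J\to X$ has \textit{defect at most $\delta$ for $d=(c,(d_i))$} if
\[
\Big|z_i(t)-z_i(s)-\int_s^tf_i\big(z(\sigma),c(\sigma),d_i(\sigma)\big)\,d\sigma\Big|\le\delta,\qquad i\in I,\ s,t\in J.
\]

\begin{lemma}
\label{lem:defect}
Let $z:J\to B_R$ have defect at most $\delta$ for $d$, and put $\Lambda:=\exp(L_{R+2}\lambda(J))$. Let $s\in J$ and $\|\xi-z(s)\|\le\eta$, where $\Lambda(\eta+\delta)\le1$. Then the solution $y$ for $d$ with $y(s)=\xi$ exists on $J$, and $\|y-z\|\le\Lambda(\eta+\delta)$ on $J$.
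\end{lemma}

\begin{proof}
As long as $\|y-z\|\le2$, we have
\[
\|y(t)-z(t)\|\le\eta+\delta+L_{R+2}\Big|\int_s^t\|y(\sigma)-z(\sigma)\|\,d\sigma\Big|.
\]
Gronwall's inequality gives the stated bound. Thus $\|y-z\|$ never reaches $2$, and $y$ can be continued to all of $J$.
\end{proof}

The second lemma is a version of the classical chattering argument. It allows us to exchange the common part of a disturbance.

\begin{lemma}
\label{lem:exchange}
Each sequence in $\Cc$ has a subsequence $(c^n)$ with the following property. For all $R,t,\delta>0$ there is $n_0$ such that for $n,n'\ge n_0$, each solution $x:[0,t]\to B_R$ with common part $c^n$ has defect at most $\delta$ for some disturbance with common part $c^{n'}$.
\end{lemma}

\begin{proof}
For each integer $l\ge1$ fix a finite Borel partition $\mathcal P_l$ of $C$ into sets of diameter at most $1/l$. By a diagonal argument, choose the subsequence so that $\lambda(\{s\in J:c^n(s)\in E\})$ converges for all $l$, all $E\in\mathcal P_l$ and all intervals $J=[k/l,(k+1)/l)$, $k=0,1,\dots$

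Let $x:[0,t]\to B_R$ be a solution for $(c^n,(d_i))$, and fix $l$ and $n'$. For each such interval $J\subset[0,t]$ and each $E\in\mathcal P_l$ put
\[
S:=\{s\in J:c^n(s)\in E\},\qquad S':=\{s\in J:c^{n'}(s)\in E\}.
\]
If both sets have positive measure, take a Borel map $\pi:S'\to S$ which carries the normalized Lebesgue measure of $S'$ to that of $S$, for example the monotone rearrangement. Put $d_i':=d_i\circ\pi$ on $S'$. At all times not covered in this way, put $d_i':=d_i$.

The function $x$ is $L_R$-Lipschitz. By (N1) and (N3), for fixed $v$ the oscillation of $f_i(x(s),a,v)$ over $(s,a)\in J\times E$ is at most a number $\kappa_l$. This number depends only on $R$ and $l$, and tends to $0$ as $l\to\infty$. If $x(s)$ and $a$ are frozen, the mean of $f_i$ along $d_i$ over $S$ equals its mean along $d_i'$ over $S'$. Hence
\[
\Big|\int_Sf_i(x,c^n,d_i)\,ds-\int_{S'}f_i(x,c^{n'},d_i')\,ds\Big|\le\kappa_l\big(\lambda(S)+\lambda(S')\big)+L_R|\lambda(S)-\lambda(S')|.
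\]
This also holds if $S$ or $S'$ is a null set.

Any subinterval of $[0,t]$ consists of whole intervals $J$ and at most two pieces of length at most $1/l$. So the defect of $x$ for $(c^{n'},(d_i'))$ is at most
\[
2t\kappa_l+\frac{4L_R}{l}+L_R\sum_{J,E}|\lambda(S)-\lambda(S')|.
\]
The sum is finite and does not depend on $x$. It remains to choose first $l$ and then $n_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
(i) Condition (E1) was noted above. Condition (E4) follows from Lemma~\ref{lem:exchange} and from Lemma~\ref{lem:defect} with $s=0$ and $\eta=0$.

\textit{Verification of (E2).} Let $N$ be as in \eqref{eq:local}. Put $N^0(i):=\{i\}$ and $N^{k+1}(i):=\bigcup_{j\in N^k(i)}N(j)$. Each family $N^k$ is locally finite. Let two $c$-trajectories $x,y$ stay in $B_R$ on $[0,t]$ and have the same data on $N^l(i)$. The functions $W_k(s):=\max_{j\in N^k(i)}|x_j(s)-y_j(s)|$ satisfy $W_{l+1}\le2R$ and
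\[
W_k(s)\le\delta s+L_R\int_0^sW_{k+1}(\sigma)\,d\sigma,\qquad 0\le k\le l,\ s\in[0,t].
\]
By iteration,
\begin{equation}
\label{eq:cone}
\sup_{s\le t}|x_i(s)-y_i(s)|\le\delta te^{L_Rt}+2R\,\frac{(L_Rt)^{l+1}}{(l+1)!}.
\end{equation}
This is at most $\eps$ if $\delta$ is small and $l$ is large.

\textit{Verification of (E3).} Let $T$ and $(x^n)$ be as in (E3), and assume without loss of generality that $\eps\le1$. On each $[0,t]$ with $t<T$, the $x^n$ are uniformly bounded and have a common Lipschitz constant. We use the Arzel\`a--Ascoli theorem at each node and a diagonal argument. After passing to a subsequence, $x_i^n\to z_i$ locally uniformly on $[0,T)$ for each $i$. The limit $z:[0,T)\to X$ inherits the bounds and the Lipschitz constants. We may also assume that the common parts $c^n$ have the property in Lemma~\ref{lem:exchange}.

We claim that for all $t<T$ and $\delta>0$, the restriction of $z$ to $[0,t]$ has defect at most $\delta$ for some disturbance. By Lemma~\ref{lem:exchange} there is $n_0$ such that each $x^n$ with $n\ge n_0$ has defect at most $\delta/2$ on $[0,t]$ for some disturbance $(c^{n_0},(e_i^n))$. For a fixed node $i$, \eqref{eq:local} shows that
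\[
\sup_{s\le t,\ a\in C,\ v\in D_i}|f_i(x^n(s),a,v)-f_i(z(s),a,v)|\to0\qquad(n\to\infty).
\]
So there is $n(i)\ge n_0$ such that the $i$th coordinate of $z$ satisfies the defect inequality with the bound $\delta$ and the signals $c^{n_0}$ and $e_i^{n(i)}$. The disturbance $\big(c^{n_0},(e_i^{n(i)})_{i\in I}\big)$ proves the claim. The freedom to take a different index at each node is what turns nodewise convergence into an estimate in norm.

Now choose $0=t_0<t_1<\dots$ with $t_k\to T$, and let $R_k$ bound $\|z\|$ on $[0,t_k]$. Put
\[
\Lambda_k:=\exp\big(L_{R_k+2}(t_k-t_{k-1})\big),\qquad\eta_0:=\eps,\qquad\eta_k:=\frac{\eta_{k-1}}{2\Lambda_k}.
\]
Concatenate disturbances given by the claim, and continue by a constant after $T$ if $T<\infty$. We obtain one disturbance $d$ for which $z$ has defect at most $\eta_k$ on $[t_{k-1},t_k]$, for every $k\ge1$.

By Lemma~\ref{lem:defect}, a solution for $d$ which is $\eta_k$-close to $z$ at time $t_k$ extends backward to $[t_{k-1},t_k]$ and is $\eta_{k-1}$-close to $z$ there. Hence the solution $y^k$ with $y^k(t_k)=z(t_k)$ exists on $[0,t_k]$ and stays $\eps$-close to $z$. Moreover $\|y^{k+1}(t_k)-y^k(t_k)\|\le\eta_k$, so Gronwall's inequality gives
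\[
\sup_{t\le t_k}\|y^{k+1}(t)-y^k(t)\|\le\Lambda_1\cdots\Lambda_k\,\eta_k=2^{-k}\eps.
\]
Thus $y^k$ converges locally uniformly on $[0,T)$ to a solution $y$ for $d$ with $\|y-z\|\le\eps$. By forward completeness and uniqueness, $y$ is the restriction of a trajectory. This proves (E3).

(ii) Necessity is clear. Conversely, let $B_K$ be met by every maximal solution. Existence times are bounded below on balls, so a maximal solution with a finite existence time tends to infinity in norm. A suitable shift of it would then be a maximal solution which avoids $B_K$. Hence the network is forward complete and $B_K$ is globally weakly attractive. The claim follows from (i) and Theorem~\ref{thm:main}.
\end{proof}

For networks, the uniformity hypotheses can also be removed from the criteria for input-to-state practical stability in \cite{Mir19}. Let now $C=\R^m$ and $D_i=\R^{m_i}$, and admit all Borel inputs with $\|d\|:=\sup_{t,i}\max\{|c(t)|,|d_i(t)|\}<\infty$.

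\begin{corollary}
Suppose that for each integer $k\ge1$, (N1)--(N3) hold when $C$ and all $D_i$ are replaced by their closed balls of radius $k$. Then the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item The network is forward complete, and there are $\beta\in\KL$, $\gamma\in\Kinf$ and $b>0$ such that all trajectories satisfy $\|x(t)\|\le\beta(\|x(0)\|,t)+\gamma(\|d\|)+b$ for $t\ge0$.
\item For each $k$ there is a ball which is met by every maximal solution with $\|d\|\le k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Only (ii) $\Rightarrow$ (i) needs proof. Theorem~\ref{thm:network} gives forward completeness and a pUGAS estimate with some $\beta_k,b_k$ for the inputs with $\|d\|\le k$. Put
\[
\beta(r,t):=re^{-t}+\sum_{k\ge1}\min\{1,(r-k)^+\}\,\beta_k(r,t).
\]
The sum is locally finite, so $\beta\in\KL$. Also $\beta_k(r,t)\le\beta(r,t)+\beta_k(k+1,0)$ for all $r,t\ge 0$. Take $k:=\lfloor\|d\|\rfloor+1$. Then $\beta_k(k+1,0)+b_k$ is a locally bounded function of $\|d\|$, and hence is at most $\gamma(\|d\|)+b$ for suitable $\gamma$ and $b$.
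\end{proof}

\subsection{Reaction-diffusion systems on the whole space}
\label{sec:RD}

Let $X=L^\infty(\R^\nu,\R^m)$, with the maximum norm on $\R^m$, and consider
\begin{equation}
\label{eq:RD}
\partial_tu=\Theta\Delta u+f(\zeta,u)+g(\zeta,u)\,d(t,\zeta),\qquad\zeta\in\R^\nu .
\end{equation}
We make the following assumptions. The matrix $\Theta$ is diagonal with positive diagonal entries. The maps $f$ and $g$ are Borel measurable. For $u$ in any ball, they are bounded and Lipschitz in $u$, uniformly in $\zeta$. The disturbance $d$ is an arbitrary Borel function with values in a nonempty compact convex set $D\subset\R^l$.

Let $G_t$ be the diagonal matrix of heat kernels associated with $\Theta\Delta$. Solutions are understood in the mild sense: they are bounded on compact time intervals and satisfy
\begin{equation}
\label{eq:mild}
u(t)=G_t*u(0)+\int_0^tG_{t-s}*H(s)\,ds,\qquad H:=f(\cdot,u)+g(\cdot,u)\,d.
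\end{equation}
The contraction principle gives unique maximal solutions, with existence times and short-time bounds that are uniform on balls. Solutions are norm continuous for $t>0$, since $t\mapsto G_t$ is bounded and continuous in $L^1$ on $(0,\infty)$.

\begin{theorem}
Under these assumptions, \eqref{eq:RD} is forward complete and pUGAS if and only if there is a ball in $L^\infty$ which is met by every maximal solution. Moreover, if \eqref{eq:RD} is forward complete, then it is spatially extended, and hence RFC.
\end{theorem}

\begin{proof}
As in the proof of Theorem~\ref{thm:network}(ii), it suffices to prove the last statement. Take $I=\Z^\nu$, $Q_i:=i+[0,1)^\nu$ and $X_i:=L^\infty(Q_i,\R^m)$, and let $d_i$ be the restriction of $d$ to $\R_+\times Q_i$. There is no common disturbance, so (E4) holds. Condition (E1) was noted above.

For (E2), fix $R$ and $t$, and put $\psi(\zeta):=e^{-|\zeta-i|}$. We have $\psi(\zeta)\le e^{|\zeta-\zeta'|}\psi(\zeta')$, and the heat kernels have exponential moments which are bounded for $s\le t$. Hence $\|\psi\,(G_s*v)\|\le M\|\psi v\|$ for $s\le t$, with $M$ independent of $i$.

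Let $N(i)$ consist of the nodes whose cubes meet $\{|\zeta-i|\le\rho\}$. Let two trajectories $u,\tilde u$ stay in $B_R$ on $[0,t]$ and have the same data on $N(i)$. By \eqref{eq:mild}, the function $\varphi(s):=\|\psi\,(u(s)-\tilde u(s))\|$ satisfies
\[
\varphi(s)\le M'e^{-\rho}+M'\int_0^s\varphi(\sigma)\,d\sigma,\qquad s\le t,
\]
where $M'$ is independent of $i$, $\rho$ and the trajectories. Since $\psi\ge e^{-\sqrt\nu}$ on $Q_i$, Gronwall's inequality gives (E2) for large $\rho$.

For (E3), let $u^n$ be the given trajectories, with disturbances $d^n$ and forcing terms $H^n$. Pass to a subsequence along which $u^n(0)$, $d^n$ and $H^n$ converge weak$^*$ to some $u_0$, $d$ and $H$. For $H^n$ this is meant in $L^\infty([0,t]\times\R^\nu)$ for each $t<T$. As $D$ is closed and convex, $d$ has a Borel representative with values in $D$.

The kernels in \eqref{eq:mild} are integrable. So $u^n$ converges pointwise on $(0,T)\times\R^\nu$ to the function $u$ given by the first formula in \eqref{eq:mild} with $u(0)=u_0$ and this $H$. By dominated convergence and the weak$^*$ convergence of $d^n$, we get $H=f(\cdot,u)+g(\cdot,u)d$. Hence $u$ coincides with a trajectory on $[0,T)$. Finally, $\|\nabla G_s\|_{L^1}$ is a constant multiple of $s^{-1/2}$, so for each $t\in(0,T)$ the functions $u^n(t,\cdot)$ are equi-Lipschitz. Their convergence is therefore uniform on each cube.
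\end{proof}

\section{Limits of the non-uniform criterion}

We first show that local finiteness is the right condition on the coupling. Let $I$ be countable, let $N(i)\ni i$ be finite sets, and draw an edge from $j$ to $i$ whenever $j\in N(i)$. By a \textit{network over this graph} we mean a network \eqref{eq:network} which satisfies (N1) and (N3), and in which $f_i$ depends on $x$ only through $(x_j)_{j\in N(i)}$.

\begin{theorem}
For a strongly connected graph with finite in-degrees, the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item All out-degrees are finite.
\item Every forward complete network over the graph which has a bounded globally weakly attractive set is pUGAS.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Condition (N2) holds, so Theorems~\ref{thm:network} and \ref{thm:main} apply.

(ii) $\Rightarrow$ (i). Suppose that for some node $o$ the set $O:=\{i\ne o:o\in N(i)\}$ is infinite. Let $x_i=(p_i,q_i)\in\R^2$, with the maximum norm, and consider the undisturbed network
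\[
\dot q_i=-q_i+\min\Big\{1,\ |p_i|+2\max_{j\in N(i)}|q_j|\Big\},\qquad
\dot p_i=\begin{cases}-q_o^+\,p_i,&i\in O,\\ -p_i,&i\notin O.\end{cases}
\]
Condition (N1) holds. Each $|p_i|$ is nonincreasing, and $|q_i(t)|\le1+e^{-t}|q_i(0)|$. So the network is forward complete, and even RFC.

We claim that $\sup_i|p_i(t)|\to0$ along every trajectory, so that $B_1$ is globally weakly attractive. This is clear if $p_j(0)=0$ for all $j\in O$. Otherwise fix $j\in O$ with $p_j(0)\ne0$. Then $|p_j(t)|\ge|p_j(0)|e^{-t-|q_o(0)|}$, and hence
\[
\frac{d}{dt}\big(e^tq_j\big)\ge e^t\min\{1,|p_j|\}
\]
is bounded below by a positive constant. Thus $q_j$ becomes positive. Comparison with $\dot q=-q+\min\{1,2q\}$ then gives $q_j\to1$. If $q_k\to1$ and $k\in N(i)$, then eventually $\dot q_i=1-q_i$, so $q_i\to1$ as well. By strong connectivity $q_o\to1$, and the claim follows.

Now fix $R\ge1$ and $t>0$. For $j\in O$, consider the trajectory with $p_j(0)=R$ and all other initial coordinates equal to zero. It stays in $B_R$. The set $N^l(o)$ is finite, so we can choose $j$ outside it. Then this trajectory has the same data on $N^l(o)$ as the zero solution. The derivation of \eqref{eq:cone} did not use the out-degrees, and here it applies with $\delta=0$. For large $l$ we get $\int_0^tq_o^+\,ds\le\ln2$, and hence $\|x(t)\|\ge R/2$. A pUGAS estimate would give $R/2\le\beta(R,t)+b$ for all $R\ge1$ and $t>0$, which is impossible.
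\end{proof}

The supremum norm and the equicontinuity in the common disturbance are needed as well.

\begin{example}
Consider $\dot x_i=-x_i/i$, $i\ge1$, on $c_0$ or on $\ell^p$ with $p<\infty$. All trajectories tend to zero, but the system is not pUGAS. This is the obstruction by strongly stable semigroups pointed out in \cite{Mir17}. If the space is viewed as a single node, then (E1), (E2) and (E4) hold. So (E3) cannot be dropped from Theorem~\ref{thm:main}.
\end{example}

\begin{example}
On $\ell^\infty$, let $C:=\{0\}\cup\{1/i:i\ge1\}$. Let $\dot x_i=-x_i/i$ when $c=1/i$, and $\dot x_i=-x_i/i-x_i$ otherwise. Each $f_i$ is continuous, and (N1) and (N2) hold. Constant disturbances show that the network is not pUGAS.

On the other hand, fix a disturbance $c$ and $S>0$. For all but at most one $i$, we have $c\ne1/i$ on at least half of $[0,2S]$. The exceptional coordinate also tends to zero, so $\limsup_{t\to\infty}\|x(t)\|\le e^{-S}\|x(0)\|$. As $S$ is arbitrary, every trajectory tends to zero. So (N3) cannot be dropped from Theorem~\ref{thm:network}.
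\end{example}

\section{Conclusions}

For spatially extended systems in the supremum norm, both uniformity hypotheses in the known characterization of pUGAS are superfluous. In particular, a network satisfying (N1)--(N3) is pUGAS as soon as all its maximal solutions meet one ball, just as in finite dimensions. On strongly connected graphs with finite in-degrees, finiteness of the out-degrees is exactly the condition under which this criterion holds for all networks. We have not classified the graphs which are not strongly connected. For reaction-diffusion systems we have treated only affine disturbances from a compact convex set.

\end{document}
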